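\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Definition}[Theorem]{\sc Definition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{\sc Remark}

\def\real{\mathbb{R}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\ind{\mathbf{1}}

\begin{document}

\title{Sharp convergence rates for distributed optimal control problems governed by elliptic hemivariational inequalities with a parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.}
This paper deals with the optimal control of the internal energy in a stationary heat conduction problem with a nonmonotone law $-\partial u/\partial n\in\alpha\,\partial j(u)$ on a part of the boundary. Gariboldi and Tarzia proved that the optimal controls and states converge to those of a mixed Dirichlet--Neumann problem as $\alpha\to\infty$. We determine the rate of this convergence. First we prove an error estimate under their hypotheses. For a smooth boundary junction and bounded data, in any dimension, we turn it into an explicit rate which depends only on a lower bound for $|\partial j|$ near the limit temperature. Neither convexity of $j$ nor uniqueness of the state is required. We show that, for every such lower bound, the rate is optimal for the controls, the states and the optimal values. For a linear lower bound the optimal rate for the controls is $(\log\alpha/\alpha)^{1/2}$, and it improves to $\log\alpha/\alpha$ when $j$ has a regular nondegenerate minimum.

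\section{Introduction}

Let $\Omega\subset\real^d$, $d\ge2$, be a bounded Lipschitz domain with outward normal $n$. Its boundary $\Gamma$ is divided into disjoint parts $\Gamma_1$, $\Gamma_2$, $\Gamma_3$ of positive measure. Given an internal energy $g\in H=L^2(\Omega)$, a heat flux $q\in L^2(\Gamma_2)$ and a temperature $b\in\real$, the stationary temperature $u$ solves
\begin{equation}\label{P}
-\Delta u=g \ \ \mbox{in}\ \Omega,\qquad u\big|_{\Gamma_1}=0,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\qquad u\big|_{\Gamma_3}=b .
\end{equation}
We write $(\cdot,\cdot)$ for the inner product of $H$, and we put
\begin{align*}
&V=H^1(\Omega),\qquad V_0=\{v\in V\mid v=0\ \mbox{on}\ \Gamma_1\},\\
&K=\{v\in V_0\mid v=b\ \mbox{on}\ \Gamma_3\},\qquad K_0=\{v\in V_0\mid v=0\ \mbox{on}\ \Gamma_3\},\\
&a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\quad
L_g(v)=(g,v)-\int_{\Gamma_2}qv\,d\Gamma,\quad
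\la\lambda,v\ra=\int_{\Gamma_3}\lambda v\,d\Gamma .
\end{align*}
On $V_0$ we use the norm $\|v\|=a(v,v)^{1/2}$, which is equivalent to that of $V$. We assume $K\ne\emptyset$. Then (\ref{P}) has a unique weak solution:
\begin{equation}\label{VE}
u_g\in K,\qquad a(u_g,v)=L_g(v)\quad\mbox{for all}\ v\in K_0 .
\end{equation}

Now replace the condition on $\Gamma_3$ by $-\partial u/\partial n\in\alpha\,\partial j(u)$. Here $\alpha>0$ is a heat transfer coefficient and $\partial j$ is the Clarke gradient of a locally Lipschitz, possibly nonconvex, superpotential $j=j(x,\cdot)$. This leads to the hemivariational inequality
\begin{equation}\label{HVI}
u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma\ge L_g(v)\quad\mbox{for all}\ v\in V_0,
\end{equation}
studied in \cite{GMOT}. Its solution set $T_\alpha(g)$ may have more than one element. For $z_d\in H$ and $M>0$ let
$$
J(g,u)=\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2 .
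$$
The two optimal control problems to be compared are
\begin{align}
J^*&=\min\{J(g,u_g)\mid g\in H\},\label{OP}\\
J_\alpha^*&=\min\{J(g,u)\mid g\in H,\ u\in T_\alpha(g)\}.\label{OPa}
\end{align}
We denote by $(g^*,u^*)$ the unique optimal pair of (\ref{OP}), and by $(g_\alpha,u_\alpha)$ an arbitrary optimal pair of (\ref{OPa}).

Gariboldi and Tarzia \cite[Theorem~3]{GT} proved that $g_\alpha\to g^*$ in $H$ and $u_\alpha\to u^*$ in $V$ as $\alpha\to\infty$, under the hypotheses $H(j)$ and $(H_1)$ recalled below. The quadratic case goes back to \cite{GaTa}, and related control problems are reviewed in \cite{Rev}. The proof in \cite{GT} is by compactness and gives no rate. The recent paper \cite{BOT} treats finite element approximations of (\ref{HVI}). It points out that no rate can be expected from these hypotheses alone, and that the smallness condition behind the usual error analysis fails for large $\alpha$.

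The rates known to us concern particular convex superpotentials. For quadratic $j$ and constant controls, the order $1/\alpha$ was computed in \cite{BGT} from explicit solutions on a rectangle, an annulus and a spherical shell. For the linear state equation in the plane, Costabel and Dauge \cite{CD} showed that a junction between the Robin and Neumann parts produces terms of order $\log\alpha/\alpha$; see also \cite{GL}. Buttazzo and Ognibene \cite{BO} expanded the minimal energy for a convex power $j$ acting on the whole boundary.

Our aim is to find the rate in the theorem of \cite{GT} for nonconvex and nonsmooth $j$. Suppose that $|\partial j(b+r)|$ is bounded below by a multiple of $m(|r|)$ for small $r\neq0$, where $m$ is nondecreasing and positive on $(0,\infty)$. Every $j$ which satisfies the hypotheses of \cite{GT} and does not depend on $x$ has such a bound. If $\Gamma_2$ and $\Gamma_3$ meet along a smooth junction of a smooth boundary, and $q$, $z_d$ are bounded, we prove that
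\begin{equation}\label{main}
\|g_\alpha-g^*\|_H^2+\|u_\alpha-u^*\|_V^2+|J_\alpha^*-J^*|\le C\,\eps(\alpha),
\end{equation}
where
\begin{equation}\label{eps}
\eps(\alpha)=\int_0^{y_\alpha}\frac{dk}{1+\alpha\,m(k)},\qquad \alpha\,y_\alpha\,m(y_\alpha)=1 .
\end{equation}
If $m(k)=k^p$ near zero, then $\eps(\alpha)$ is of the order of
\begin{equation}\label{powers}
\alpha^{-2/(p+1)}\ \ (0\le p<1),\qquad \frac{\log\alpha}{\alpha}\ \ (p=1),\qquad \alpha^{-1/p}\ \ (p>1).
\end{equation}
We also prove that, for every $m$ and every such geometry, none of the three bounds in (\ref{main}) can be improved within the class of superpotentials with lower bound $m$. In particular, the error in the controls can be as large as the square root of the error in the optimal values.

The paper is organized in the following way. Section~\ref{Prel} contains the hypotheses and three lemmas on the mixed problem. In Section~\ref{OCP} we prove an error estimate under the hypotheses of \cite{GT} only. In Section~\ref{Asym} we obtain (\ref{main}), together with the better rate $\log\alpha/\alpha$ for the controls when $j$ is regular and strongly convex near $b$. The optimality of (\ref{main}) is proved in Section~\ref{Sharp}.

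\section{Preliminaries}\label{Prel}

For a locally Lipschitz function $\varphi\colon\real\to\real$, the Clarke gradient $\partial\varphi(r)$ is the closed interval between the essential lower and upper limits of $\varphi'$ at $r$. The generalized directional derivative $\varphi^0(r;s)=\max\{\xi s\mid\xi\in\partial\varphi(r)\}$ is upper semicontinuous in $(r,s)$; see \cite{C}. The following hypotheses are those of \cite{GT}.

\medskip\noindent
$\underline{H(j)}$: \ The function $j\colon\Gamma_3\times\real\to\real$ is measurable in $x$ and locally Lipschitz in $r$. There are $c_0,c_1\ge0$ such that, for a.e. $x\in\Gamma_3$ and all $r\in\real$,
$$|\partial j(x,r)|\le c_0+c_1|r|,\qquad j^0(x,r;b-r)\le0.$$

\noindent
$\underline{(H_1)}$: \ For a.e. $x\in\Gamma_3$, the equality $j^0(x,r;b-r)=0$ implies $r=b$.

\medskip
Under $H(j)$, the set $T_\alpha(g)$ is nonempty for all $\alpha>0$ and $g\in H$ \cite[Theorem~4]{GMOT}, and (\ref{OPa}) has an optimal pair \cite[Theorem~2]{GT}. We define
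$$
F(x,r)=-j^0(x,b+r;-r),\qquad \Phi_\alpha(v)=\|v\|^2+\alpha\int_{\Gamma_3}F(v)\,d\Gamma .
$$
The function $F(x,\cdot)$ is nonnegative and lower semicontinuous, and by $(H_1)$ it vanishes only at zero.

The letters $C$ and $c$ denote positive constants which may change from line to line. They may depend on the geometry and on $b,q,z_d,M$. Unless we say otherwise, they do not depend on $\alpha$, $j$ or $m$. The threshold implied by the words ``for large $\alpha$'' may depend on $j$ and $m$, but not on the choice of an optimal pair.

For $f\in H$ let $Sf\in K_0$ solve $a(Sf,v)=(f,v)$ for all $v\in K_0$. The operator $S$ is compact, selfadjoint and injective on $H$. We have $u_{g+f}=u_g+Sf$, so that $g^*$ is characterized by
\begin{equation}\label{opt}
Mg^*=S(z_d-u^*).
\end{equation}
Let $W$ be the $a$-orthogonal complement of $K_0$ in $V_0$, and let $P$ be the orthogonal projection onto $W$. Thus $Pv$ is the harmonic function which equals $v$ on $\Gamma_3$, vanishes on $\Gamma_1$ and has zero flux on $\Gamma_2$. It depends only on $v|_{\Gamma_3}$. By the weak maximum principle, $P$ preserves order and $\|Pv\|_{L^\infty(\Omega)}\le\|v\|_{L^\infty(\Gamma_3)}$.

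The explicit rates require the next hypothesis. It is assumed in the rest of this section, but not in Section~\ref{OCP}.

\medskip\noindent
$\underline{(H_\Gamma)}$: \ The boundary $\Gamma$ is of class $C^\infty$. The set $\Gamma_3$ is open in $\Gamma$ and is the interior of a compact smooth submanifold with boundary $\Sigma\neq\emptyset$. Moreover, ${\rm dist}(\Gamma_1,\Gamma_3)>0$, $q\in L^\infty(\Gamma_2)$ and $z_d\in L^\infty(\Omega)$.

\medskip
For $x$ near $\Sigma$ let $t={\rm dist}(x,\Gamma)$. Let $s$ be the signed geodesic distance from the projection of $x$ on $\Gamma$ to $\Sigma$, positive on $\Gamma_3$, and put $z=s+it$. For a small $\delta_0\in(0,1)$, these coordinates identify a neighborhood of $\Sigma$ in $\overline\Omega$, disjoint from $\Gamma_1$, with $\Sigma\times\{|z|<4\delta_0,\ t\ge0\}$. We have $|\nabla t|=1$, $\nabla s\cdot\nabla t=0$ and $|\nabla s|^2=1+O(t)$. Hence a function $B$ of $(s,t)$ satisfies
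\begin{equation}\label{lap}
\Delta B=B_{ss}+B_{tt}+O\big(t|D^2B|+|DB|\big),\qquad \frac{\partial B}{\partial n}=-B_t .
\end{equation}
We put $\delta=\min\{|z|,\delta_0\}$ in this neighborhood and $\delta=\delta_0$ elsewhere, and we introduce the weight
$$\omega=\delta^{-1/2}.$$
Then $\omega\ge1$ and $\omega\in H$. In boundary integrals and indicator functions, sets such as $\{\omega>T\}$ are understood as subsets of $\Gamma_3$. Note that
\begin{equation}\label{tail}
\int_{\{\omega>T\}}\omega\,d\Gamma\le\frac C{1+T}\qquad\mbox{for all}\ T\ge0 .
\end{equation}

\begin{Lemma}\label{LW}
There is $\nu>0$ such that every $v\in V_0$ satisfies $\la\omega,|v|\ra\le C\|v\|$ and
\begin{align}
\int_{\{|v|\ge k\}}\omega|v|\,d\Gamma&\le Ck^{-1-\nu}\|v\|^{2+\nu},\label{W1}\\
\int_{\{\omega>RT\}}\omega|v|\,d\Gamma&\le CR^{-1/2}\Big(\frac{\|v\|}{T}+\int_{\{\omega\le T\}}\omega|v|\,d\Gamma\Big)\label{W2}
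\end{align}
for all $k>0$, $R\ge1$ and $T\ge2\delta_0^{-1/2}$.
\end{Lemma}

\begin{proof}
For $p=1,2$ let $v_p(z)$ be the $L^p(\Sigma)$ norm of $v$ at fixed $z$, with the counting measure if $d=2$. This function belongs to $H^1$ of a plane half-disc, with norm at most $C\|v\|$. The trace of $v_2$ therefore lies in every $L^p$, $p<\infty$. Since $\omega^{3/2}=s^{-3/4}$ on $\Gamma_3$ near $\Sigma$, we get $\la\omega^{3/2},v^2\ra\le C\|v\|^2$, which implies the first assertion. Choose $\nu>0$ such that the trace maps $V$ into $L^{2+3\nu}(\Gamma)$. Then (\ref{W1}) follows from
$$
k\int_{\{|v|\ge k\}}\omega|v|\,d\Gamma\le\int_{\{|v|\ge k\}}\omega v^2\,d\Gamma
\le\la\omega^{3/2},v^2\ra^{2/3}\Big(k^{-3\nu}\int_{\Gamma_3}|v|^{2+3\nu}d\Gamma\Big)^{1/3}.
$$
Next, let $a_l$, $l\ge0$, be the mean of $v_1$ over the real interval $(2^{-l}T^{-2},2^{1-l}T^{-2})$. The trace and Poincar\'e inequalities on a half-annulus, with the scale invariance of the plane Dirichlet integral, give $|a_{l+1}-a_l|\le C\|v\|$. So the left side of (\ref{W2}) is at most
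$$
\frac CT\sum_{2^l>R^2}2^{-l/2}(a_0+l\|v\|)\le\frac{C}{TR^{1/2}}\,(a_0+\|v\|).
$$
Finally, $a_0/T\le C\int_{\{\omega\le T\}}\omega|v|\,d\Gamma$.
\end{proof}

The next lemma expresses the classical square root singularity of the mixed problem. We include a proof by barriers, since we also need it for a shifted junction. We use freely the standard $L^p$, $L^\infty$ and $W^{2,p}$ estimates and the Hopf lemma \cite{GiTr,St}. Since $\Sigma$ has codimension two, test functions can be approximated in $V$ by functions which vanish near $\Sigma$, preserving their sign and their zero boundary values. This justifies Green's formula in the comparisons below.

\begin{Lemma}\label{LF}
Let $\ell(v)=(f,v)+\int_\Gamma kv\,d\Gamma$, where $|f|\le\omega$ and $|k|\le1$. There is a function $\lambda$ on $\Gamma_3$ such that
$$
\ell(Pv)=\la\lambda,v\ra\quad\mbox{for all}\ v\in V_0,\qquad|\lambda|\le C\omega .
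$$
When $k=0$ we write $\lambda=Nf$. If $f\ge0$ and $f\ne0$, then $Nf\ge c_f\,\omega$ with $c_f>0$.
\end{Lemma}

\begin{proof}
We may assume $k=0$ on $\Gamma_3$. Let $w\in K_0$ solve $a(w,v)=\ell(v)$ on $K_0$, so that $\ell(Pv)=\ell(v)-a(w,v)$ on $V_0$. Away from $\Sigma$, the function $w$ is bounded and is of class $C^1$ up to $\Gamma_3$, with uniform bounds. Put
$$
Y={\rm Im}\sqrt z,\qquad B_\pm=Y\pm(s-|z|-t).
$$
We have $|z|-s+t=2Y(Y+{\rm Re}\sqrt z)$, and (\ref{lap}) gives $-\Delta B_\pm=\pm|z|^{-1}+O(|z|^{-1/2})$. Thus, for $\delta_0$ small, in the tube $\{|z|\le\delta_0\}$ we have
$$
\frac Y2\le B_\pm\le2Y,\qquad\mp\Delta B_\pm\ge\frac1{2|z|},\qquad B_\pm\big|_{\Gamma_3}=0,\qquad\frac{\partial B_\pm}{\partial n}\Big|_{\Gamma_2}=\pm1 .
$$
On $\{|z|=\delta_0\}$ we have $|w|\le CY$, so the maximum principle gives $|w|\le CB_+$ in the tube. As $Y=0$ and $Y_t=1/(2\sqrt s)$ on $\Gamma_3$, the function $\lambda=-\partial w/\partial n$ satisfies $|\lambda|\le C\omega$. Green's formula gives $\ell(v)-a(w,v)=\la\lambda,v\ra$ if $v$ vanishes near $\Sigma$. By density and Lemma~\ref{LW}, this holds for all $v\in V_0$.

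If $k=0$, $f\ge0$ and $f\ne0$, the strong maximum principle and the Hopf lemma show that $\lambda>0$ on $\Gamma_3$ and that $w\ge c_fB_-$ on $\{|z|=\delta_0\}$. The last inequality extends to the tube, and the lower bound follows.
\end{proof}

For $0\le\sigma\le\delta_0/2$, let $w_\sigma\in V_0$ be defined like $w_0=S1$, with $\Gamma_3$ replaced by $\Gamma_3\cap\{\delta>\sigma\}$. The preceding proof applies with $z-\sigma$ in place of $z$. Its constants are independent of $\sigma$, because $t\le|z-\sigma|$ in (\ref{lap}). It gives
\begin{equation}\label{shift}
\begin{gathered}
a(w_\sigma,v)=(1,v)-\la\lambda_\sigma,v\ra\ \ \mbox{for}\ v\in V_0,\qquad
|\lambda_\sigma|\le C(\delta-\sigma)^{-1/2}\ind_{\{\delta>\sigma\}},\\
0\le w_\sigma\le C\sigma^{1/2}\ind_{\{\delta\le\sigma\}}\ \ \mbox{on}\ \Gamma_3 .
\end{gathered}
\end{equation}

Lemma~\ref{LF} with $f=\omega$ yields
\begin{equation}\label{L1}
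(\omega,|Pv|)\le(\omega,P|v|)\le C\la\omega,|v|\ra .
\end{equation}
Hence $P$ extends by density to an order preserving operator on $L^1(\Gamma_3,\omega\,d\Gamma)$. Its values are harmonic functions, and (\ref{L1}) remains true.

\begin{Lemma}\label{LP}
For all $T>0$ and all measurable $v\colon\Gamma_3\to[0,1]$,
$$
P\ind_{\{\omega\ge T\}}\le\frac CT\,\omega\quad\mbox{in}\ \Omega,\qquad\quad\|Pv\|_H\le C\|v\|_{L^1(\Gamma_3)}^{2/5}.
$$
\end{Lemma}

\begin{proof}
Since $P1\le1$, we may assume $T\ge2\delta_0^{-1/2}$. Put $\rho=T^{-2}$ and $G=-{\rm Im}\,(z+i\rho)^{-1/2}$. Then $0\le G\le|z|^{-1/2}$, and $G\ge cT$ for $|z|\le\rho$. On $\Gamma_2$ the argument of $z+i\rho$ lies in $[\pi/2,\pi]$, so $\partial G/\partial n=-\frac12{\rm Re}\,(z+i\rho)^{-3/2}\ge0$ there. By (\ref{lap}), in the tube we have $|\Delta G|\le C|z|^{-3/2}$ and, for $\delta_0$ small, $\Delta|z|^{1/2}\ge\frac18|z|^{-3/2}$. Let $\chi$ be a smooth cutoff function of $|z|$, equal to $1$ for $|z|\le\delta_0/2$ and to $0$ for $|z|\ge\delta_0$. Functions of $|z|$ have zero normal derivative. If we take first $C_1$ and then $C_2$ large, independently of $T$, the function
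$$
Z=\chi\,(G-C_1|z|^{1/2})+C_2(1+S1)\in V
$$
is nonnegative and superharmonic, with $\partial Z/\partial n\ge0$ on $\Gamma_2$. Moreover $Z\ge cT$ where $\omega\ge T$, and $Z\le C\omega$. The maximum principle gives the first inequality.

For the second, let $v_l=v\ind_{\{2^l\le\omega<2^{l+1}\}}$, $l\ge0$. Then $Pv_l\le C2^{-l}\omega$ and $\|v_l\|_{L^1(\Gamma_3)}\le C4^{-l}$. By (\ref{L1}),
$$
\|Pv_l\|_H^2\le C2^{-l}\la\omega,v_l\ra\le C\|v_l\|_{L^1(\Gamma_3)}\le C4^{-l/5}\|v\|_{L^1(\Gamma_3)}^{4/5}.
$$
We take square roots and sum over $l$.
\end{proof}

\section{Optimal control problems}\label{OCP}

In this section we assume only $H(j)$ and $(H_1)$. The functional $\ell^*(v)=L_{g^*}(v)-a(u^*,v)$ vanishes on $K_0$. Let $g=g^*+h$, $u\in T_\alpha(g)$ and $e=u-u_g$. Testing (\ref{HVI}) with elements of $K_0$ shows that $e\in W$. Since $(h,v)-a(Sh,v)=(h,Pv)$, the inequality (\ref{HVI}) with the test function $-v$ reads
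\begin{equation}\label{eq-e}
a(e,v)-\alpha\int_{\Gamma_3}j^0(b+e;-v)\,d\Gamma\le\ell^*(v)+(h,Pv)\quad\mbox{for all}\ v\in V_0 .
\end{equation}
In particular,
\begin{equation}\label{energy}
\Phi_\alpha(e)\le\ell^*(e)+(h,e).
\end{equation}
From $u-u^*=Sh+e$ and (\ref{opt}) we also obtain the identity
\begin{equation}\label{cost}
J(g,u)-J^*=\frac12\|u-u^*\|_H^2+\frac M2\|h\|_H^2-(z_d-u^*,e).
\end{equation}
We shall use (\ref{cost}) as a quadratic growth condition, in the usual manner of perturbation analysis \cite{BS}. Define
$$
\Pi(v)=|\ell^*(v)|+|(z_d-u^*,v)|+\|v\|_{L^1(\Omega)},\qquad
E_\alpha=\sup_{v\in W}\big\{4\Pi(v)-\Phi_\alpha(v)\big\}\ge0 .
$$
The number $E_\alpha$ involves only $\alpha$, $j$ and the limit problem. The next result is a quantitative form of \cite[Theorem~3]{GT}.

\begin{Theorem}\label{T1}
Assume $H(j)$ and $(H_1)$. Then $E_\alpha\to0$ as $\alpha\to\infty$. For large $\alpha$, every optimal pair of (\ref{OPa}) satisfies, with $e_\alpha=u_\alpha-u_{g_\alpha}$,
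$$
\|g_\alpha-g^*\|_H^2+\|u_\alpha-u^*\|_V^2+|J_\alpha^*-J^*|+\Phi_\alpha(e_\alpha)+\Pi(e_\alpha)\le CE_\alpha .
$$
\end{Theorem}

\begin{proof} The proof has three steps.

\noindent\textbf{Step 1.} We claim that, for each $R>0$,
\begin{equation}\label{small}
\sup\big\{\|v\|\ \big|\ v\in W,\ \Phi_\alpha(v)\le R(\Pi(v)+\|v\|_H)\big\}\to0\quad\mbox{as}\ \alpha\to\infty .
\end{equation}
This is the compactness argument of \cite{GMOT}. Let $\alpha_n\to\infty$ and let $v_n$ belong to the corresponding sets. Then $\|v_n\|^2\le\Phi_{\alpha_n}(v_n)\le CR\|v_n\|$, so $\Phi_{\alpha_n}(v_n)$ is bounded. Every subsequence has a further subsequence which converges to some $v\in W$ weakly in $V$, strongly in $H$ and a.e. on $\Gamma_3$. Fatou's lemma gives $\int_{\Gamma_3}F(v)\,d\Gamma=0$, and hence $v\in K_0\cap W=\{0\}$. Thus $\|v_n\|^2\le R(\Pi(v_n)+\|v_n\|_H)\to0$, which proves (\ref{small}). Only those $v$ with $\Phi_\alpha(v)\le4\Pi(v)$ matter in the definition of $E_\alpha$, so $E_\alpha\to0$.

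\noindent\textbf{Step 2.} Let $\hat u\in T_\alpha(g^*)$ and $\hat e=\hat u-u^*$. By (\ref{energy}), $\Phi_\alpha(\hat e)\le\Pi(\hat e)$. Together with $4\Pi(\hat e)\le\Phi_\alpha(\hat e)+E_\alpha$ and (\ref{cost}), this gives
\begin{equation}\label{hat}
\Phi_\alpha(\hat e)\le\Pi(\hat e)\le E_\alpha/3,\qquad J_\alpha^*-J^*\le J(g^*,\hat u)-J^*\le CE_\alpha .
\end{equation}

\noindent\textbf{Step 3.} Let $h=g_\alpha-g^*$ and $e=e_\alpha$. By (\ref{hat}), $h$ is bounded in $H$. So $\|e\|\to0$, uniformly over the optimal pairs, by (\ref{energy}) and (\ref{small}). From (\ref{cost}) and (\ref{hat}),
\begin{equation}\label{hbound}
\frac M2\|h\|_H^2\le\Pi(e)+CE_\alpha .
\end{equation}
Therefore (\ref{energy}) and Young's inequality give $\Phi_\alpha(e)\le2\Pi(e)+\frac1{2M}\|e\|_H^2+CE_\alpha$. By Ehrling's lemma,
\begin{equation}\label{Ehr}
\|e\|_H^2\le\eta\|e\|^2+C_\eta\|e\|_{L^1(\Omega)}^2\qquad\mbox{for every}\ \eta>0 .
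\end{equation}
As $\|e\|_{L^1(\Omega)}\to0$, we get $\frac1{2M}\|e\|_H^2\le\frac14\Phi_\alpha(e)+\frac14\Pi(e)$ for large $\alpha$. Hence
$$
4\Pi(e)-E_\alpha\le\Phi_\alpha(e)\le3\Pi(e)+CE_\alpha ,
$$
and so $\Pi(e)+\Phi_\alpha(e)\le CE_\alpha$. The other bounds follow from (\ref{hat}), (\ref{hbound}), the equality $u_\alpha-u^*=Sh+e$ and the inequality $J_\alpha^*-J^*\ge-\Pi(e)$.
\end{proof}

\section{Asymptotic behavior of the optimal controls}\label{Asym}

We now estimate $E_\alpha$ in terms of the behavior of $j$ near $b$.

\begin{Definition}
A modulus is a continuous nondecreasing function $m\colon[0,\infty)\to[0,1]$ which is positive on $(0,\infty)$. We allow $m(0)>0$. The numbers $y_\alpha$ and $\eps(\alpha)$ are defined by (\ref{eps}).
\end{Definition}

Clearly $y_\alpha\to0$. The monotonicity of $m$ gives, for large $\alpha$ and all $R\ge1$,
\begin{equation}\label{epsprop}
\frac1\alpha\le y_\alpha,\quad\ \frac{y_\alpha^2}2\le\eps(\alpha)\le y_\alpha,\quad\ y_{R\alpha}\le y_\alpha\le Ry_{R\alpha},\quad\ \eps(R\alpha)\le\eps(\alpha)\le R^2\eps(R\alpha).
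\end{equation}

\noindent
$\underline{(H_2)}$: \ There are a modulus $m$ and $\kappa,r_0\in(0,1]$ such that $F(x,r)\ge\kappa|r|\,m(|r|)$ for $|r|\le r_0$ and a.e. $x\in\Gamma_3$.

\begin{Remark}
If $j$ does not depend on $x$, then $(H_2)$ follows from $H(j)$ and $(H_1)$. Indeed, let $m_0(k)$ be the smaller of $1$ and $\inf\{F(r)/|r|\mid k\le|r|\le1\}$. This function is nondecreasing, and it is positive for $k>0$ by lower semicontinuity. We can take $m(k)=\int_0^1m_0(k\theta)\,d\theta$ for $k>0$ and $\kappa=r_0=1$.
\end{Remark}

Under $(H_\Gamma)$ the state $u_0$ corresponding to $g=0$ is bounded. Also, $S$ maps $L^p(\Omega)$ into $L^{dp/(d-p)}(\Omega)$ for $2\le p<d$, and into $L^\infty(\Omega)$ for $p\ge d$. Iterating (\ref{opt}) and $u^*=u_0+Sg^*$, we see that $g^*$ and $u^*$ are bounded. If $\chi\in K$ is smooth, then $\ell^*(v)=L_{g^*}(Pv)-a(\chi,Pv)$. By Green's formula for $\chi$ and Lemma~\ref{LF}, there are functions $\lambda^*$ and $\mu^*$ such that, for all $v\in V_0$,
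\begin{equation}\label{fluxes}
\ell^*(v)=\la\lambda^*,v\ra,\qquad(z_d-u^*,Pv)=\la\mu^*,v\ra,\qquad|\lambda^*|+|\mu^*|\le C\omega .
\end{equation}
They are the fluxes $\lambda^*=-\partial u^*/\partial n$ and $\mu^*=-M\,\partial g^*/\partial n$ on $\Gamma_3$.

\begin{Theorem}\label{T2}
Assume $H(j)$, $(H_1)$, $(H_2)$ and $(H_\Gamma)$. For large $\alpha$, every optimal pair of (\ref{OPa}) satisfies
$$
\|g_\alpha-g^*\|_H^2+\|u_\alpha-u^*\|_V^2+|J_\alpha^*-J^*|\le C\eps(\alpha),
$$
and also $\Phi_\alpha(e_\alpha)+\la\omega,|e_\alpha|\ra\le C\eps(\alpha)$. The constant $C$ depends on $j$ only through $\kappa$.
\end{Theorem}

\begin{proof}
\textbf{Step 1.} Let $R\ge1$. We show that, for large $\alpha$ and all $v\in V_0$ in a small ball whose radius does not depend on $\alpha$,
\begin{equation}\label{key}
R\la\omega,|v|\ra\le\kappa^{-1}\Phi_\alpha(v)+C_R\,\eps(\alpha).
\end{equation}
By (\ref{W2}), there is $R'=CR$ such that, for all large $T$,
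$$
R\la\omega,|v|\ra\le\frac{R'}T\|v\|+R'\int_{\{\omega\le T\}}\omega|v|\,d\Gamma .
$$
Take $T=1/(R'y_\alpha)$. The first term on the right is at most $\frac12\|v\|^2+C_R\,y_\alpha^2$. We divide the set $\{\omega\le T\}$ into three parts. By (\ref{W1}), the part where $|v|>r_0$ contributes at most $\frac12\|v\|^2$ if $\|v\|$ is small. Where $|v|\le r_0$ and $R'\omega\le\alpha m(|v|)$, we have $R'\omega|v|\le\kappa^{-1}\alpha F(v)$. At the remaining points,
$$\alpha m(|v|)<R'\omega\le1/y_\alpha=\alpha m(y_\alpha).$$
There $|v|<y_\alpha$, and so $|v|\le\int_0^{y_\alpha}\ind_{\{R'\omega>\alpha m(k)\}}\,dk$. By Fubini's theorem and (\ref{tail}), these points contribute at most $C_R\,\eps(\alpha)$. Since $y_\alpha^2\le2\eps(\alpha)$, we obtain (\ref{key}).

\noindent\textbf{Step 2.} By (\ref{fluxes}) and (\ref{L1}), there is $R\ge1$ such that $4\Pi(v)\le\kappa R\la\omega,|v|\ra$ for all $v\in W$. By (\ref{small}), for large $\alpha$ the estimate (\ref{key}) applies to every $v\in W$ with $\Phi_\alpha(v)\le4\Pi(v)$. Thus $E_\alpha\le C\eps(\alpha)$. We conclude by Theorem~\ref{T1} and by (\ref{key}) with $v=e_\alpha$.
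\end{proof}

\begin{Remark}
If there is no junction, that is, if $\Sigma=\emptyset$, the fluxes are bounded and we can take $\omega=1$. The same division into three parts then gives $E_\alpha\le C\sup\{k\in[0,r_0]\mid\alpha m(k)<C\}$, with $\sup\emptyset=0$. In particular, if also $m(0)>0$, then $(g_\alpha,u_\alpha)=(g^*,u^*)$ for all large $\alpha$.
\end{Remark}

The two remaining theorems rely on pointwise estimates for a convex auxiliary problem. Let $m$ be a modulus, and let $\lambda$ satisfy $c_*\omega\le\lambda\le\omega/c_*$ on $\Gamma_3$ for some $c_*>0$. Let $\psi$ be the minimizer on $V_0$ of the strictly convex functional
$$
\mathcal E(v)=\frac12\|v\|^2+\alpha\int_{\Gamma_3}\int_0^{|v|}m(k)\,dk\,d\Gamma-\la\lambda,v\ra .
$$
Since $\mathcal E(|v|)\le\mathcal E(v)$, we have $\psi\ge0$. There is a function $\zeta$ on $\Gamma_3$, with $\zeta=m(\psi)$ where $\psi>0$ and $|\zeta|\le m(0)$ where $\psi=0$, such that
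\begin{equation}\label{eq-psi}
a(\psi,v)+\alpha\la\zeta,v\ra=\la\lambda,v\ra\quad\mbox{for all}\ v\in V_0 .
\end{equation}
In particular $\psi\in W$ and $\|\psi\|\le C$. Here and in the next lemma the constants may depend on $c_*$.

\begin{Lemma}\label{Lpsi}
Assume $(H_\Gamma)$. For large $\alpha$ the following hold.

\noindent{\rm(a)} $\psi\le Cy_\alpha$ in $\Omega$, and $\alpha m(\psi)\le C\omega$ on $\Gamma_3\cap\{\psi>0\}$.

\noindent{\rm(b)} $\psi\le C\eps(\alpha)\,\omega$ in $\Omega$, and $\la\omega,\psi\ra\ge c\,\eps(\alpha)$.

\noindent{\rm(c)} On the part of $\Gamma_3$ in some neighborhood of $\Sigma$, the function $\psi$ has a positive lower bound. If $m(0)=0$, it has one on all of $\Gamma_3$. The neighborhood and the bound depend on $\alpha$ and $m$.
\end{Lemma}

\begin{proof}
(a) Choose $C_0$ with $C_0N1\ge\lambda$. For $0<\rho\le\delta_0/2$ put
$$\Psi_\rho=\frac{C_0}\rho\int_0^\rho(w_\sigma-w_0)\,d\sigma .$$
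The mean of $(\delta-\sigma)^{-1/2}\ind_{\{\delta>\sigma\}}$ over $\sigma\in(0,\rho)$ is at most $2\rho^{-1/2}$. So (\ref{shift}) gives
$$
a(\Psi_\rho,v)\ge\la\lambda-C_1\rho^{-1/2},v\ra\ \ \mbox{for}\ 0\le v\in V_0,\qquad
0\le\Psi_\rho\le C\rho^{1/2}\ind_{\{\delta\le\rho\}}\ \ \mbox{on}\ \Gamma_3 .
$$
Let $k>0$ and $\rho=(C_1/(\alpha m(k)))^2$, and suppose that $\rho\le\delta_0/2$. Put $v=(\psi-\Psi_\rho-k)^+\in V_0$. At the points of $\Gamma_3$ where $v>0$ we have $\psi>k$, and hence $\alpha\zeta\ge C_1\rho^{-1/2}$. Therefore
$$
\|v\|^2=a(\psi-\Psi_\rho,v)\le\la C_1\rho^{-1/2}-\alpha\zeta,v\ra\le0,
$$
that is, $\psi\le\Psi_\rho+k$. For $k=y_\alpha$ we have $\rho=C_1^2y_\alpha^2$, so $\psi\le Cy_\alpha$ on $\Gamma_3$ and thus in $\Omega$. For general $k$ we get $\delta\le\rho$, that is $\alpha m(k)\le C_1\omega$, on $\Gamma_3\cap\{\psi>k\}$. If instead $\rho>\delta_0/2$, then $\alpha m(k)\le C\le C\omega$ everywhere. Letting $k$ run over the positive rationals proves (a).

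(b) By (a), $\{\psi>k\}\subset\{\omega\ge c(1+\alpha m(k))\}$ on $\Gamma_3$. Lemma~\ref{LP} then gives
$$
\psi=\int_0^{Cy_\alpha}P\ind_{\{\psi>k\}}\,dk\le C\omega\int_0^{Cy_\alpha}\frac{dk}{1+\alpha m(k)}\le C\eps(\alpha)\,\omega .
$$
For the lower bound we use the functions $\chi_\rho=(1-\delta/\rho)^+\in V_0$, $0<\rho\le\delta_0$. They satisfy $\|\chi_\rho\|\le C$ and $\la\omega,\chi_\rho\ra\ge c\rho^{1/2}$. For a small $\theta\in(0,1)$ let
$$
\rho(k)=\Big(\frac\theta{1+\alpha m(k)}\Big)^2,\qquad v=\theta^2\int_0^{y_\alpha}\chi_{\rho(k)}\,dk .
$$
Then $\|v\|^2\le C\theta^4y_\alpha^2\le C\theta^4\eps(\alpha)$ and $\la\lambda,v\ra\ge c\theta^3\eps(\alpha)$. Where $v>0$ we have $\delta<\rho(v)$: otherwise the integrand would vanish for $k\ge v$, giving $v\le\theta^2v$. So $\alpha m(v)\le\theta\omega\le\lambda/2$ on $\Gamma_3\cap\{v>0\}$. For a fixed small $\theta$ we conclude that
$$
\la\lambda,\psi\ra\ge-\mathcal E(\psi)\ge-\mathcal E(v)\ge\tfrac12\la\lambda,v\ra-\tfrac12\|v\|^2\ge c\,\eps(\alpha).
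$$

(c) Choose a smooth $\chi\in V_0$ such that $0\le\chi\le1$, $\chi=1$ near $\Sigma$, and $\alpha m(0)\le\lambda/4$ on $\Gamma_3\cap\{\chi>0\}$. If $m(0)=0$, take $\chi=1$ on $\Gamma_3$. By Lemma~\ref{LF}, $a(P\chi,v)=a(\chi,Pv)=\la\lambda_\chi,v\ra$ with $|\lambda_\chi|\le C_\chi\omega$. For small $k>0$ we have $k|\lambda_\chi|+\alpha m(k)\le\lambda$ on $\Gamma_3\cap\{\chi>0\}$. Let $v=(kP\chi-\psi)^+$. At the points of $\Gamma_3$ where $v>0$ we have $\chi>0$ and $\zeta\le m(k)$. Hence $\|v\|^2=\la k\lambda_\chi+\alpha\zeta-\lambda,v\ra\le0$, and $\psi\ge k\chi$ on $\Gamma_3$.
\end{proof}

We consider two further hypotheses. The first one restricts $j$ only near $b$, and it holds for the quadratic superpotential of \cite{GaTa}. The second one concerns the data and is used only for lower bounds.

\medskip\noindent
$\underline{(H_3)}$: \ There are $\kappa,r_0\in(0,1]$ such that, for a.e. $x\in\Gamma_3$, the function $j(x,\cdot)$ is of class $C^{1,1}$ on $[b-r_0,b+r_0]$, and $\kappa\le j''(x,\cdot)\le1/\kappa$ a.e. on this interval.

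\medskip\noindent
$\underline{(H_4)}$: \ There is $c>0$ such that $\lambda^*\ge c\,\omega$ and $\mu^*\ge c\,\omega$ on $\Gamma_3$.

\begin{Remark}\label{data}
For every geometry and all $b,q,M$ allowed by $(H_\Gamma)$, there are bounded targets which satisfy $(H_4)$. Take $g=(R/M)S1$ and $z_d=u_g+R$ with $R>0$. By (\ref{opt}), $g^*=g$. Then $\mu^*=RN1$ and $\lambda^*=-\partial u_0/\partial n+(R/M)N(S1)$, and Lemma~\ref{LF} gives $(H_4)$ for large $R$.
\end{Remark}

\begin{Theorem}\label{T3}
Assume $H(j)$, $(H_1)$, $(H_3)$ and $(H_\Gamma)$. For large $\alpha$, every optimal pair of (\ref{OPa}) satisfies
$$
\|g_\alpha-g^*\|_H+\|u_\alpha-u^*\|_H\le C\,\frac{\log\alpha}\alpha .
$$
If $(H_4)$ also holds, the left side is at least $c\log\alpha/\alpha$. The constants depend on $j$ only through $\kappa$ and $r_0$.
\end{Theorem}

\begin{proof}
Write $\eps=\log\alpha/\alpha$, $h=g_\alpha-g^*$ and $e=e_\alpha$.

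\noindent\textbf{Step 1.} Let $\psi$ be the function of Lemma~\ref{Lpsi} for $m(k)=\min\{k,1\}$, $\lambda=\omega$ and the parameter $\kappa\alpha$. For large $\alpha$ we have $\psi\le C\alpha^{-1/2}<1$, and so
\begin{equation}\label{robin}
a(\psi,v)+\kappa\alpha\la\psi,v\ra=\la\omega,v\ra\ \ \mbox{for}\ v\in V_0,\qquad\alpha\psi\le C\omega\ \ \mbox{on}\ \Gamma_3,\qquad\|\psi\|_H\le C\eps .
\end{equation}
Let $\beta(x,r)=j'(x,b+r)$ for $|r|\le r_0$, and extend $\beta(x,\cdot)$ continuously with slope $1$. The sign condition in $H(j)$ gives $\beta(x,0)=0$. Let $\hat e\in V_0$ solve the monotone problem
\begin{equation}\label{mono}
a(\hat e,v)+\alpha\la\beta(\hat e),v\ra=\la\lambda^*,v\ra\quad\mbox{for all}\ v\in V_0 .
\end{equation}
Testing (\ref{robin}) and (\ref{mono}) with $(\pm\hat e-C\psi)^+$, where $|\lambda^*|\le C\omega$, gives $|\hat e|\le C\psi$. Thus $|\hat e|\le r_0/4$ for large $\alpha$, and therefore $u^*+\hat e\in T_\alpha(g^*)$. Also $\alpha|\beta(\hat e)|\le C\omega$. Put $w=e-\hat e$. By Theorem~\ref{T1} and (\ref{hat}), $\|w\|\to0$ and $\|h\|_H\to0$. The inequality $J(g_\alpha,u_\alpha)\le J(g^*,u^*+\hat e)$ and (\ref{cost}) give
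\begin{equation}\label{cmp}
\frac12\|u_\alpha-u^*\|_H^2+\frac M2\|h\|_H^2\le\frac12\|\hat e\|_H^2+\la\mu^*,w\ra\le C\eps^2+C\la\omega,|w|\ra .
\end{equation}

\noindent\textbf{Step 2.} Let $D=\Gamma_3\cap\{|w|\ge r_0/2\}$, and let $v\in V_0$ satisfy $vw\ge0$ on $\Gamma_3$. Outside $D$ we have $|e|<r_0$, so $-j^0(b+e;-v)=\beta(e)v$. On $D$ the functions $e$ and $w$ have the same sign, so $-j^0(b+e;-v)\ge0$ by $H(j)$. Subtracting (\ref{mono}) from (\ref{eq-e}), we get
\begin{equation}\label{diff}
a(w,v)+\kappa\alpha\int_{\Gamma_3\setminus D}wv\,d\Gamma\le(h,Pv)+C\int_D\omega|v|\,d\Gamma .
\end{equation}
With $v=w$ and (\ref{W1}), this gives $\|w\|^2\le C\|h\|_H\|w\|+C\|w\|^{2+\nu}$. Hence $\|w\|\le C\|h\|_H$ for large $\alpha$.

Next, as in the proof of Kato's inequality \cite{Ka}, we take $v=\psi\,s_k(w)$ with $s_k(r)=r(r^2+k^2)^{-1/2}$. Then $|Pv|\le\psi$, and
$$a(w,v)\ge\int_\Omega s_k(w)\nabla w\cdot\nabla\psi\,dx\to a(|w|,\psi)\quad\mbox{as}\ k\to0 .$$
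We pass to the limit in (\ref{diff}) and use (\ref{robin}) with $v=|w|$. By (\ref{W1}), the result is
$$
\la\omega,|w|\ra\le\|h\|_H\|\psi\|_H+\int_D\big(\kappa\alpha\psi|w|+C\omega\psi\big)d\Gamma\le C\eps\|h\|_H+C\|h\|_H^{2+\nu}.
$$
Inserting this in (\ref{cmp}) and absorbing the terms which contain $h$, we obtain the upper bound.

\noindent\textbf{Step 3.} Assume $(H_4)$, and let $\tilde\psi$ be defined like $\psi$, with the parameter $\alpha/\kappa$. Testing with $(c\tilde\psi-\hat e)^+$ gives $\hat e\ge c\tilde\psi$. By (\ref{cost}) and Lemma~\ref{Lpsi}(b),
$$J^*-J_\alpha^*\ge\la\mu^*,\hat e\ra-\tfrac12\|\hat e\|_H^2\ge c\,\eps .$$
Since $J$ is Lipschitz on bounded subsets of $H\times H$, the lower bound follows.
\end{proof}

\section{Optimality of the rate of convergence}\label{Sharp}

Theorem~\ref{T3} might suggest that the controls always converge with the order $\eps(\alpha)$. We now show that the order $\eps(\alpha)^{1/2}$ in Theorem~\ref{T2} is the correct one under $(H_2)$. The derivative of our superpotential is a large constant, except on a sequence of narrow intervals where it is comparable to $m$. States whose boundary values lie in these intervals have a lower cost, but they can only be reached by changing the control by an amount of order $\eps(\alpha)^{1/2}$.

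\begin{Theorem}\label{T4}
Assume $(H_\Gamma)$ and $(H_4)$, and let $m$ be any modulus. There are a superpotential $j$ satisfying $H(j)$, $(H_1)$ and $(H_2)$ with this modulus, and a sequence $\alpha_n\to\infty$, such that for $\alpha=\alpha_n$ every optimal pair of (\ref{OPa}) satisfies
$$
\|g_\alpha-g^*\|_H^2\ge c\,\eps(\alpha),\qquad\|u_\alpha-u^*\|_H^2\ge c\,\eps(\alpha),\qquad J^*-J_\alpha^*\ge c\,\eps(\alpha).
$$
\end{Theorem}

\begin{proof}
It suffices to prove the inequalities for large $n$. We divide the proof into five steps.

\noindent\textbf{Step 1.} We construct $j$. Let $\theta\in(0,1]$ and $A\ge3$ be constants, which will be fixed in Steps~2 and~3 respectively. Given $\alpha_n$, put
$$
\eps_n=\eps(\alpha_n),\qquad\tau_n=\theta\eps_n^{1/2},\qquad\eta_n=\alpha_n^{-8},\qquad\kappa_n=1+1/n .
$$
Let $\psi_n$ be the function of Lemma~\ref{Lpsi} for $\lambda=\lambda^*+\tau_nN1$ and the parameter $\kappa_n\alpha_n$. Thus
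\begin{equation}\label{psin}
a(\psi_n,v)+\alpha_n\la\zeta_n,v\ra=\la\lambda^*,v\ra+\tau_n(1,Pv)\quad\mbox{for all}\ v\in V_0,
\end{equation}
where $|\zeta_n|\le2$, and $\zeta_n=\kappa_nm(\psi_n)$ where $\psi_n>0$. By $(H_4)$ and (\ref{epsprop}), parts (a) and (b) of the lemma hold with $\alpha=\alpha_n$ and with constants independent of $n$, $\theta$ and $A$.

We choose the numbers $\alpha_n\ge2n$ inductively, each so large that the lemma and (\ref{epsprop}) apply and that $\psi_n\le1$, $\eps_n\le1$. Let $n\ge2$ and suppose that $\alpha_1,\dots,\alpha_{n-1}$ are given. There is $\gamma_n\in(0,1/n)$ such that, for all $l<n$,
\begin{equation}\label{gam}
\psi_l\ge2\gamma_n\ \ \mbox{on}\ \Gamma_3\cap\{\delta\le\gamma_n\},\qquad\zeta_l\ge\kappa_nm(0)+2\gamma_n\ \ \mbox{on}\ \Gamma_3\cap\{\psi_l>0\}.
\end{equation}
The first property follows from Lemma~\ref{Lpsi}(c). The second follows from the same statement if $m(0)=0$, and from $\kappa_l>\kappa_n$ if $m(0)>0$. Now take $\alpha_n$ so large that $\eps_n\le\exp(-1/\gamma_n)$ and
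\begin{equation}\label{ind}
\zeta_n\le\kappa_nm(0)+\gamma_n,\qquad\psi_n\le\min\{\eta_{n-1},\psi_{n-1}/4\}\qquad\mbox{on}\ \Gamma_3 .
\end{equation}
This is possible by Lemma~\ref{Lpsi}(a) and (c). Indeed, $\psi_n$ tends to zero uniformly as $\alpha_n\to\infty$, and if $m(0)>0$ its trace on $\Gamma_3$ vanishes outside the set $\{\omega\ge c\,\alpha_nm(0)\}$, which shrinks to $\Sigma$. We note that
\begin{equation}\label{neg}
1/\alpha_n\le y_{\alpha_n}\le(2\eps_n)^{1/2},\qquad\gamma_n^{-k}\eps_n\to0\ \ \mbox{for every}\ k>0 .
\end{equation}

For $x\in\Gamma_3$ let $I_n(x)=[(1-\eta_n)\psi_n(x),\psi_n(x)]$ if $\psi_n(x)>0$, and $I_n(x)=\emptyset$ otherwise. These intervals are pairwise disjoint by (\ref{ind}). Define
$$
\beta(x,r)=\begin{cases}\zeta_n(x)&\mbox{if}\ r\in I_n(x)\ \mbox{for some}\ n,\\ A&\mbox{for all other}\ r>0,\\-A&\mbox{if}\ r\le0,\end{cases}
\qquad\quad j(x,b+r)=\int_0^r\beta(x,k)\,dk .
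$$
Then $j$ is measurable in $x$ and Lipschitz in $r$ with constant $A$, and
$$
\min\partial j(x,b+r)=\beta(x,r),\qquad\partial j(x,b)=[-A,A],\qquad F(x,r)=r\beta(x,r)\ge|r|\,m(|r|).
$$
So $H(j)$, $(H_1)$ and $(H_2)$ hold with $\kappa=r_0=1$.

From now on $n$ is large, and we omit it from $\alpha_n,\eps_n,\tau_n,\eta_n,\gamma_n,\psi_n,\zeta_n$. We fix an optimal pair and put $h=g_\alpha-g^*$ and $e=e_\alpha$. Theorem~\ref{T2} gives
\begin{equation}\label{apr}
\|h\|_H^2+\Phi_\alpha(e)+\la\omega,|e|\ra\le C\eps,
\end{equation}
where $C$ does not depend on $\theta$ or $A$.

\noindent\textbf{Step 2.} We estimate the optimal value. Since $\zeta\in\partial j(b+\psi)$ on $\Gamma_3$, equation (\ref{psin}) shows that $u^*+\tau S1+\psi\in T_\alpha(g^*+\tau)$. By (\ref{cost}), $(H_4)$ and Lemma~\ref{Lpsi}(b),
$$
J_\alpha^*-J^*\le C\tau^2+\|\psi\|_H^2-\la\mu^*,\psi\ra\le C\theta^2\eps+C\eps^2-c\,\eps .
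$$
We fix $\theta$ small, independently of $A$, and obtain $J^*-J_\alpha^*\ge c\,\eps$. Applied to the optimal pair, (\ref{cost}) now gives $\la\mu^*,e\ra\ge c\,\eps$. Hence
\begin{equation}\label{low}
\la\omega,|e|\ra\ge c_2\,\eps,
\end{equation}
with $c_2>0$ independent of $A$.

\noindent\textbf{Step 3.} We show that a fixed fraction of (\ref{low}) comes from the set where $e\in I_n$. Divide $\Gamma_3$ into the sets
$$
D_1=\{e\in I_n\},\qquad D_2=\bigcup_{l<n}\{e\in I_l\},\qquad D_3=\bigcup_{l>n}\{e\in I_l\}
$$
and the remainder $D_4$. On $D_3$ we have $0<e\le\eta$, so $\int_{D_3}\omega e\,d\Gamma=o(\eps)$. By (\ref{gam}), at each point of $D_2$ we have $F(e)\ge\gamma e$, and either $e\ge\gamma$ or $\omega\le\gamma^{-1/2}$. Thus (\ref{W1}), (\ref{apr}) and (\ref{neg}) give
$$
\int_{D_2}\omega e\,d\Gamma\le C\gamma^{-1-\nu}\eps^{1+\nu/2}+C\gamma^{-3/2}\eps/\alpha=o(\eps).
$$
On $D_4$ we have $F(e)=A|e|$. At the points of $D_4$ where $\omega\le A^{1/2}/y_\alpha$, this gives $\omega|e|\le A^{-1/2}\alpha F(e)$. For the other points we use (\ref{W2}) with $T=1/y_\alpha$ and $R=A^{1/2}$. It follows that
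$$
\int_{D_4}\omega|e|\,d\Gamma\le A^{-1/2}\Phi_\alpha(e)+CA^{-1/4}\big(y_\alpha\|e\|+\la\omega,|e|\ra\big)\le CA^{-1/4}\eps .
$$
We fix $A$ so that the right side is at most $c_2\eps/4$. From here on the constants may depend on $A$. Since $0<e\le\psi$ on $D_1$, we obtain from (\ref{low}) that
\begin{equation}\label{contact}
\int_{D_1}\omega\psi\,d\Gamma\ge c_2\,\eps/2 .
\end{equation}

\noindent\textbf{Step 4.} We show that (\ref{contact}) forces $h$ to be large. Put $w=e-\psi$. For $v\ge0$ we have $-j^0(b+e;-v)=\beta(e)v$. So (\ref{eq-e}) and (\ref{psin}) give
\begin{equation}\label{test}
\tau\la N1,v\ra+a(w,v)+\alpha\la\beta(e)-\zeta,v\ra\le(h,Pv)\quad\mbox{for}\ 0\le v\in V_0 .
\end{equation}
Let $\bar\psi=\|\psi\|_{L^\infty(\Omega)}$, so that $0<\bar\psi\le C\eps^{1/2}$. We choose
$$
v=\psi\,\phi_1(w)+(\bar\psi-\psi)\,\phi_2(w),\qquad\phi_2(r)=\min\{r^+/\eta,1\},\qquad\phi_1(r)=\phi_2(r+2\eta).
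$$
Then $0\le v\le\bar\psi$, and $v\in V_0$ because $\psi=w=0$ on $\Gamma_1$.

We first bound $a(w,v)$ from below. Let $\tilde w$ be the truncation of $w$ at the levels $\pm2\eta$. Testing (\ref{eq-e}) and (\ref{psin}) with $\tilde w$ gives
$$
\|\tilde w\|^2=a(w,\tilde w)\le(h-\tau,P\tilde w)+2A\alpha\la1,|\tilde w|\ra\le C\alpha\eta .
$$
The functions $\phi_1$, $\phi_2$ are nondecreasing. Their difference lies in $[0,1]$ and vanishes outside $(-2\eta,2\eta)$. Therefore, by (\ref{neg}),
$$
a(w,v)\ge\int_\Omega(\phi_1-\phi_2)(w)\,\nabla w\cdot\nabla\psi\,dx\ge-\|\tilde w\|\,\|\psi\|\ge-C\alpha^{-7/2}\ge-C\eps^{7/4}.
$$

We turn to the boundary terms. Let $D=D_2\cup(D_4\cap\{e>0\})$. There are three cases.
\begin{itemize}
\item On $D_1$ we have $-\eta\le w\le0$. Hence $v=\psi$, and also $\beta(e)=\zeta$.
\item On $D$ we have $\beta(e)-\zeta\ge\gamma$, by (\ref{gam}), (\ref{ind}) and $A\ge3$.
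\item On the rest of $\Gamma_3$ we have $e\le\min\{\psi,\eta\}$, so $\phi_2(w)=0$ and $v\le\psi$. If $v>0$ at such a point, then $\psi<e+2\eta\le3\eta$. This set contributes at least $-C\alpha\eta$ to the third term of (\ref{test}).
\end{itemize}
On $\Gamma_3$ write $v=v_1+v_2$ with $v_2=v\ind_D$, so that $0\le v_1\le\psi$. By (\ref{contact}) and $N1\ge c\,\omega$, the inequality (\ref{test}) becomes
\begin{equation}\label{almost}
c\,\eps^{3/2}+\alpha\gamma\|v_2\|_{L^1(\Gamma_3)}\le(h,Pv_1)+(h,Pv_2)+o(\eps^{3/2}).
\end{equation}
We apply Lemma~\ref{LP} to $v_2/\bar\psi$, and then (\ref{apr}) and Young's inequality:
\begin{align*}
(h,Pv_2)&\le C\|h\|_H\,\bar\psi^{3/5}\|v_2\|_{L^1(\Gamma_3)}^{2/5}\le C\eps^{4/5}\|v_2\|_{L^1(\Gamma_3)}^{2/5}\\
&\le\alpha\gamma\|v_2\|_{L^1(\Gamma_3)}+C\eps^{4/3}(\alpha\gamma)^{-2/3}.
\end{align*}
By (\ref{neg}), the last term is at most $C\gamma^{-2/3}\eps^{5/3}=o(\eps^{3/2})$. Thus (\ref{almost}) and Lemma~\ref{Lpsi}(b) yield constants $c_3,C_3>0$ such that
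\begin{equation}\label{final}
(h,Pv_1)\ge c_3\,\eps^{3/2},\qquad0\le Pv_1\le\psi\le C_3\,\eps\,\omega\ \ \mbox{in}\ \Omega .
\end{equation}
Since $\omega\in H$, we conclude that $\|h\|_H\ge c\,\eps^{1/2}$.

\noindent\textbf{Step 5.} It remains to treat the states. The set $\mathcal F$ of harmonic functions $f$ with $0\le f\le C_3\omega$ is compact in $H$, by interior estimates and dominated convergence. By (\ref{apr}) and (\ref{final}), the function $\eps^{-1/2}h$ belongs to the fixed set
$$
\big\{\varphi\in H\ \big|\ \|\varphi\|_H\le C,\ \max_{f\in\mathcal F}(\varphi,f)\ge c_3\big\}.
$$
This set is weakly compact and does not contain zero. As $S$ is compact and injective, it follows that $\|Sh\|_H\ge c\,\eps^{1/2}$. On the other hand, (\ref{apr}) and (\ref{L1}) give $\|e\|^2+\|e\|_{L^1(\Omega)}\le C\eps$, so $\|e\|_H=o(\eps^{1/2})$ by (\ref{Ehr}). Hence $\|u_\alpha-u^*\|_H=\|Sh+e\|_H\ge c\,\eps^{1/2}$.
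\end{proof}

\begin{Remark}
If $0<k\le1$ and $\alpha m(k)\le1$, then $y_\alpha\ge k$ and $\eps(\alpha)\ge k/2$. By taking $m$ flat enough at zero, we can make $\eps(\alpha)$ tend to zero as slowly as we wish. Theorem~\ref{T4} therefore shows that no single rate holds for all superpotentials satisfying $H(j)$ and $(H_1)$. This agrees with the comment made in \cite{BOT} about the state equation.
\end{Remark}

\section{Conclusions}

The convergence theorem of \cite{GT} has been strengthened to an error estimate which holds under the same hypotheses and for all optimal pairs. For a smooth junction and bounded data, the controls and the states converge with the order $\eps(\alpha)^{1/2}$, and the optimal values with the order $\eps(\alpha)$, where $\eps(\alpha)$ is given by (\ref{eps}) and, for powers, by (\ref{powers}). For every modulus, every dimension $d\ge2$ and every such geometry, these orders are attained along a sequence of parameters by a suitable target and a nonconvex superpotential which depends on $x$. Particular superpotentials can do better: if $j$ is regular and strongly convex near $b$, the error of the optimal pair in $H\times H$ is $O(\log\alpha/\alpha)$, and this order is exact under $(H_4)$.

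\end{document}
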